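# Detection of Oscillatory Patterns by Polynomial Statistics, and Berry's Twinkling Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planar pattern $\sin(Ng)h$ is observed in Gaussian white noise, with $g$ and $h$ smooth but unknown and $g$ free of critical points. For every fixed degree $D\ge2$, we find the exact power of $N$ that the signal energy must exceed for a polynomial of degree $D$ in the data to detect the pattern. The exponent is $1$ up to degree five, as for wave atom thresholding. It is $17/18$ in degree six and is asymptotic to $(9/(2D))^{1/3}$, while unrestricted tests have exponent $0$. The proof rests on a closed formula, valid up to a factor $N^\epsilon$, for all moments of order at least two of the Fourier transform of $he^{iNG}$, where $G$ is a smooth planar Gaussian field with nondegenerate derivatives. For such fields, this establishes the twinkling exponents proposed by Berry in 1977 and computes all of them.

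**Keywords.** Oscillatory Patterns, Wave Atoms, Detection, Low-Degree Polynomials, Caustics, Oscillatory Integrals.

## 1 Introduction

Demanet and Ying [7] proposed the warped oscillatory pattern

$$f(x)=\sin(Ng(x))\,h(x),\qquad x\in\Omega=[0,1]^2, \tag{1}$$

as a model of texture, and proved that $O(N)$ wave atoms represent it to any fixed accuracy. One purpose of such a representation is to find the pattern in noise. Suppose that we observe

$$Y=\rho f+W,$$

where $W$ is real Gaussian white noise on $\Omega$. We call $\rho^2$ the *energy*. Some wave atom coefficient of $f$ has size at least $cN^{-1/2}$, so thresholding notices the pattern once $\rho^2\gg N\log N$.

This is far from the statistical limit. An exhaustive search over smooth phases succeeds at energy $N^\epsilon$, for any $\epsilon>0$. We ask how complicated a procedure must be to work between these two levels.

We measure complexity by the *degree* of a statistic as a polynomial in the data. This is a traditional scale in texture discrimination [10] and in chirp analysis [13]. It is also a common proxy for computational cost in statistics [12]. The answer is governed by a competition between two features of a critical point of a random phase:

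- the more degenerate it is, the more it contributes to an oscillatory integral; and
- the more degenerate it is, the less often it occurs.

Berry [3] met the same competition in the twinkling of starlight. We determine its outcome in the plane at every order, and deduce the detection exponent for every degree.

### 1.1 Classification of the Dominant Critical Points

For $k\ge2$, put

$$M_k=\frac{k(k+3)}2,\qquad K_k=\frac{k(k+1)(k+2)}6 .$$

There are $M_k$ nonconstant monomials $x_1^ix_2^j$ of degree at most $k$, and their exponents $i$ add up to $K_k$. Let $\tau$ be the continuous, piecewise affine function on $[0,\infty)$ with $\tau(0)=0$ whose breakpoints are

$$\tau(K_k)=M_k-\frac2k,\qquad \tau(K_k+2)=M_k+\frac2{k+1},\qquad k\ge2 . \tag{2}$$

Equivalently,

$$\tau(p)=M_k+(p-K_k)(a+b)-2a,\qquad a=\frac1k, \tag{3}$$

where $b=1/(k+1)$ on $[K_k,K_k+2]$, and $b=1/k$ on the affine piece that ends at $K_k$. The slopes $1,\frac56,\frac23,\frac7{12},\frac12,\dots$ decrease, so $\tau$ is concave and $\tau(p)\le p$. The two kinds of pieces correspond to the critical points $x_2^k+x_1^{k+1}$ and $x_2^k+x_1^k$.

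We write $\hat u(\omega)=\int e^{-ix\cdot\omega}u(x)\,dx$.

**Theorem 1.1.** *Let $G$ be a real Gaussian field near $\Omega$, with $C^\infty$ sample paths and arbitrary mean. Assume that the vector $(\partial^\alpha G(x))_{1\le|\alpha|\le r}$ is nondegenerate for all $r$ and all $x\in\Omega$. Let $h\not\equiv0$ be a real $C^\infty$ function supported in $\Omega$. For every real $p\ge2$ and every $\epsilon>0$, there are $c,C>0$ such that, for large $N$,*

$$c\,N^{-\tau(p)}\le \mathbb E\int_{\mathbb R^2}\big|\widehat{he^{iNG}}(N\xi)\big|^p\,d\xi\le C\,N^{-\tau(p)+\epsilon}.$$

Every smooth stationary Gaussian field with a nonzero spectral density satisfies the hypothesis. In optics, $N^2|\widehat{he^{iNG}}(N\xi)|^2$ is the intensity behind a random phase screen, with the Fresnel term included in the mean of $G$. Its $n$-th moment, integrated over the observation plane, is therefore $N^{\nu_n+o(1)}$ with

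$$\nu_n=2n-\tau(2n).$$

The numbers $\nu_n$ are Berry's *twinkling exponents*.

### 1.2 Trade-off: Degree vs. Energy

Let $\|g\|_{C^s}$ be the largest supremum over $\Omega$ of a partial derivative of order at most $s$. Fix constants $A_s\ge3$. Fix also a nonempty family $\mathcal H$ of real $C^\infty$ functions supported in $\Omega$, bounded in every $C^s$, with $\sup|h|\ge1$. The class $\mathcal F_N$ consists of the patterns (1) with

$$h\in\mathcal H,\qquad |\nabla g|\ge1\ \text{on }\Omega,\qquad \|g\|_{C^s}\le A_s\ \text{for all }s.$$

We write $\mathbb E_f$ for expectation when $Y=\rho f+W$, and $\mathbb E_0$ when $Y=W$. A *statistic of degree $D$* is a real polynomial of degree at most $D$ in finitely many variables $\langle Y,\phi\rangle$, or a mean-square limit of such polynomials under pure noise. It is *normalized* if $\mathbb E_0T=0$ and $\mathbb E_0T^2=1$. As $N\to\infty$, we say that

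- degree $D$ *detects* the class if there are normalized statistics with $\inf_f\mathbb E_fT\to\infty$ and $\sup_f \operatorname{Var}_f(T)/(\mathbb E_fT)^2\to0$;
- degree $D$ is *blind* to the class if $\inf_f\mathbb E_fT\le o(1)$, uniformly over normalized statistics.

In the first case, thresholding $T$ gives a test whose two error probabilities tend to zero.

**Theorem 1.2.** *Fix $D\ge2$, let $p$ be the largest even integer not exceeding $D$, and let $\rho^2=N^\gamma$. Degree $D$ detects $\mathcal F_N$ if $\gamma>\tau(p)/p$, and is blind to $\mathcal F_N$ if $\gamma<\tau(p)/p$.*

The gap with unrestricted tests persists when the degree grows. Fix $h\in\mathcal H$. Let $\mathcal F_N^{\rm an}$ consist of the patterns (1) whose real phase extends holomorphically to $|z_1|,|z_2|<2$, with $|g(z)-2z_1|\le1$ there.

**Theorem 1.3.** *If $\rho^2/\log^3N\to\infty$, some test distinguishes $\mathcal F_N^{\rm an}$ from pure noise with vanishing errors. However, degree $D=D(N)\ge1$ is blind to $\mathcal F_N^{\rm an}$ whenever*

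$$k\rho^2N^{-1/k}\to0,\qquad k=\lceil(4D)^{1/3}\rceil .$$

*In particular, it is blind if $\rho^2\le(\log N)^{O(1)}$ and $D=o\big((\log N/\log\log N)^3\big)$.*

### 1.3 Importance

Theorem 1.2 places wave atoms on a complete scale. No statistic of degree five or less improves on their exponent, and a statistic of degree six does. After that, progress is slow: since $\tau(p)/p\sim(9/(2p))^{1/3}$, halving the exponent multiplies the degree by about eight.

Theorem 1.3 shows that a single smooth texture in a two-dimensional image already has a gap between what is statistically possible and what low-degree methods can do. Failure of degrees well above $\log N$ is commonly read as evidence against polynomial-time algorithms [12]. That reading is a heuristic with known exceptions [9]. Our theorems concern polynomial statistics, and are not lower bounds on running time.

Theorem 1.1 is of independent interest. Berry derived his exponents by comparing entries in Arnold's lists of singularities. That method is not rigorous, and it can only be carried as far as the lists go. Our proof uses no classification, and shows that two simple families account for every moment.

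### 1.4 Organization

Section 2 proves Theorem 1.1. Section 3 proves Theorems 1.2 and 1.3, adds a lower bound for denoising, and reviews earlier work. Section 4 tabulates the exponents.

## 2 Moments of Random Oscillatory Integrals

### 2.1 Definitions and Tools

We write $X\lesssim X'$ for $X\le CX'$. Constants may depend on fixed parameters such as $p$, $r$ and $\epsilon$, but never on $N$. For a real polynomial $P$, put

$$\sigma(P)=\sup_{\mu\in\mathbb R}\big|\{x\in\Omega:|P(x)-\mu|\le1\}\big|.$$

We quote two results.

- *Stationary sets* (Basu, Guo, Zhang and Zorin-Kranich [2]). If $\deg P\le r$, then $|\int_\Omega e^{iP}|\le C_r\,\sigma(P)$.
- *Tubes* (Wongkew [17]). If $q\neq0$ is a real polynomial of degree at most $n$ and $t\le1$, the points of $\Omega$ within distance $t$ of $\{q=0\}$ have area at most $C_nt$.

By rescaling, the first bound also holds for the integral over any axis-parallel rectangle in $\Omega$. By the fundamental theorem of calculus, $\psi\in C^2(\Omega)$ is a superposition of indicators of such rectangles, with total mass at most $4\|\psi\|_{C^2}$. Hence

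$$\Big|\int_\Omega\psi e^{iP}\Big|\lesssim\|\psi\|_{C^2}\,\sigma(P). \tag{4}$$

If $h$ is smooth and supported in $\Omega$, two integrations by parts give

$$\big|\widehat{he^{iNG}}(N\xi)\big|\lesssim\|h\|_{C^2}(N|\xi|)^{-2}\qquad\text{for }|\xi|\ge\max(1,4\|G\|_{C^3}). \tag{5}$$

### 2.2 Moments: Heuristics

This subsection is not used in the proofs.

Consider a rectangle of length $N^{-b}$ and width $N^{-a}$, with $1/(k+1)\le b\le a\le1/k$. The phase $NG$ is nearly constant on it when the Taylor coefficient of $x_1^ix_2^j$ is $O(N^{ib+ja-1})$ for $1\le i+j\le k$. This event has probability about $N^{-M_k+K_k(a+b)}$, and it produces an integral of size $N^{-(a+b)}$. Counting positions and orientations, there are $N^{2a}$ such rectangles. Their contribution to the $p$-th moment has the exponent in (3).

The difficulty is that the phase may be nearly constant on a thin *curved* set, and there are many more of those. We show that four small discs are enough to rule them out. After an affine rescaling, the set contains four discs in general position. Being nearly constant on these discs is already so unlikely that nothing else about the set needs to be known.

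### 2.3 Moments: Proof of the Upper Bound

For dyadic numbers $w\le\ell\le2$, let $\mathcal A(\ell,w)$ be the family of affine maps

$$\Phi(u)=x_0+\ell u_1e+wu_2e^\perp .$$

Here $e$ runs over a $(w/\ell)$-net of the unit circle with $O(\ell/w)$ elements, and $x_0$ runs over the points of $\ell\mathbb Ze+w\mathbb Ze^\perp$ with $|x_0|\le10$. The family has $O(w^{-2})$ members.

**Lemma 2.1.** *Fix $r$ and $0<\epsilon\le1/2$. There are $c>0$ and a compact set $\mathcal Z\subset(\mathbb R^2)^4$ of quadruples with no three points collinear, with the following property. Let $P$ be nonconstant, with $\deg P\le r$ and $\sigma(P)>\sigma>0$. Then there are $\ell,w$ with $\ell w\ge\sigma^2/4$, a map $\Phi\in\mathcal A(\ell,w)$ and a number $\mu$ such that*

$$\delta:=\frac{c\,\sigma^{1+2\epsilon}}{\ell w}\le1,$$

*and the quadruples $z\in\mathcal Z$ satisfying*

$$|P\circ\Phi-\mu|\le1\quad\text{on the discs of radius $\delta$ about } z_1,\dots,z_4 \tag{6}$$

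*have measure at least $\delta^4$.*

*Proof.* Choose $\mu$ so that $S=\{x\in\Omega:|P-\mu|\le1\}$ has area at least $\sigma$. Among the rectangles of any orientation that meet $\Omega$ and have sides at most $2$, choose $R$ for which $|S\cap R|/|R|^\epsilon$ is at least half the supremum. Comparison with $\Omega$ gives $|S\cap R|\ge\frac12\sigma|R|^\epsilon$. Since $|R|\ge|S\cap R|$, we get

$$|R|\ge\sigma^2/4,\qquad |S\cap R|\gtrsim\sigma^{1+2\epsilon}.$$

Let $\Phi_R$ map $\Omega$ affinely onto $R$, with the first axis along the longer side. Put $S'=\Phi_R^{-1}(S\cap R)$ and $\beta=|S'|=|S\cap R|/|R|$.

The set $S'$ does not concentrate near a line. Indeed, the part of $\Omega$ within distance $\lambda$ of a line is convex and has area at most $3\lambda$. Its image under $\Phi_R$, intersected with $\Omega$, lies in an allowed rectangle of area at most $6\lambda|R|$. By the choice of $R$, the strip carries at most $2(6\lambda)^\epsilon\beta$ of the area of $S'$. Fix $\lambda$ so that this is at most $\beta/12$.

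Apply the tube estimate to $(P\circ\Phi_R-\mu)^2-1$. For a small $c_1>0$, the points of $S'$ at distance more than $c_1\beta$ from its zero set form a set $S''$ of area at least $\beta/2$. On the disc of radius $c_1\beta$ about any such point, $|P\circ\Phi_R-\mu|\le1$.

Now choose four points of $S''$ in turn. Take any $z_1$. Take $z_2$ at distance at least $\lambda$ from the horizontal line through $z_1$. Take each of $z_3,z_4$ at distance at least $\lambda$ from all lines through two earlier points. Each choice ranges over an area of at least $\beta/4$, and all four triangles have area at least $\lambda^2/2$.

Finally, round the sides of $R$ up to dyadic numbers $\ell,w$. There is $\Phi\in\mathcal A(\ell,w)$ for which $\Phi^{-1}\Phi_R$ and its inverse have coefficients bounded by an absolute constant. This change of coordinates alters radii and areas by bounded factors. Since $1\ge\beta\gtrsim\sigma^{1+2\epsilon}/(\ell w)$, the lemma holds for small $c$. The set $\mathcal Z$ consists of the quadruples in a fixed closed disc whose four triangles have area at least a fixed constant. □

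The next count is classical.

**Lemma 2.2.** *Take four points, no three collinear. Let $d_m$ be the dimension of the space of polynomials of degree at most $k$ that vanish to order at least $m$ at each of them. Then*

$$d_m=\binom{k+2}2-4\binom{m+1}2\ \text{ if }2m\le k,\qquad d_m=0\ \text{ if }2m>k.$$

*Consequently $H_k:=\sum_{m\ge1}d_m\le K_k-4$ for $k\ge3$.*

*Proof.* Let $L_{ij}$ be a nonzero affine function vanishing at $z_i$ and $z_j$. Put

$$q_1=L_{12}L_{34},\qquad q_2=L_{13}L_{24},\qquad q_3=L_{23}L_{24}.$$

All three vanish at $z_2,z_3,z_4$. At $z_1$, the first two vanish with independent gradients, and the third does not vanish. The products $q_1^iq_2^jq_3^{m-i-j}$ with $i+j<m$ therefore vanish to order $m$ at $z_2,z_3,z_4$, and they span all Taylor expansions of order less than $m$ at $z_1$. They have degree $2m$. By symmetry among the points, the vanishing conditions are independent when $2m\le k$.

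Let $2m>k$. All but finitely many of the conics $q_1+sq_2$ are irreducible. Each meets a polynomial of our space with total multiplicity at least $4m>2k$, and so divides it by Bézout's theorem. The polynomial is therefore zero.

Summing over $m$, we find that $K_k-H_k$ equals $l(l+1)$ when $k=2l$, and $(l+1)^2$ when $k=2l+1$. Both are at least $4$ for $k\ge3$. □

In the rest of this subsection, $P$ is a random polynomial of degree at most $r$, whose nonconstant coefficients are independent and uniform on $[-N,N]$, with $N\ge2$.

**Lemma 2.3.** *Let $r\ge k+1$, $\Phi\in\mathcal A(\ell,w)$, $z\in\mathcal Z$ and $0<\delta\le1$. The probability that (6) holds for some $\mu$ is at most*

$$C\,N^{-M_k}(\ell w)^{-K_k}\delta^{-H_k}\,\min\Big\{1,\ Nw^k,\ \big(N\ell^{k+1}\delta^{(k+1)/2}\big)^{-1}\Big\}.$$

*Proof.* Let $\Lambda$ be a set of nonconstant monomials of degree at most $r$, and let $V$ be the span of $1$ and $\Lambda$. Let $d_m(\Lambda)$ be the largest dimension, over $z\in\mathcal Z$, of the subspace of $V$ vanishing to order $m$ at the four points. Put $H(\Lambda)=\sum_{m\ge1}d_m(\Lambda)$. We first show that

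$$\operatorname{vol}\{q\in V:|q|\le4\text{ on the four discs}\}\lesssim\delta^{-H(\Lambda)}. \tag{7}$$

By equivalence of norms on polynomials, every such $q$ satisfies $B(q)\lesssim1$, where

$$B(q)=\sum_{i=1}^4\sum_{|\alpha|\le r}\delta^{2|\alpha|}|\partial^\alpha q(z_i)|^2 .$$

For each $m\ge1$ we have $B\ge\delta^{2(m-1)}B_m$, where $B_m(q)=\sum_i\sum_{|\alpha|<m}|\partial^\alpha q(z_i)|^2$. If $j>d_m(\Lambda)$, the $j$-th smallest eigenvalue of $B_m$ is positive for every $z\in\mathcal Z$. By compactness it is bounded below.

The $j$-th smallest eigenvalue of $B$ is thus at least $c\delta^{2n_j}$, where $n_j=\#\{m\ge1:d_m(\Lambda)\ge j\}$. Since $\sum_jn_j=H(\Lambda)$, we obtain $\det B\gtrsim\delta^{2H(\Lambda)}$, which proves (7).

Write $P\circ\Phi(u)=\sum c_{ij}\ell^iw^ju_1^iu_2^j$. The nonconstant $c_{ij}$ are Taylor coefficients in an orthonormal frame at a point of a fixed disc. Their joint density is $O(N^{-M_r})$ and is supported in a cube of side $O(N)$.

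Fix those outside $\Lambda$, and call their contribution $Q_0$. The set of $q\in V$ with $|Q_0+q|\le2$ on the discs lies in a translate of the set in (7). If (6) holds for some $\mu$, it holds with bound $2$ for an interval of constant terms of length $2$. By Fubini's theorem, the probability in question is at most

$$C\,\delta^{-H(\Lambda)}\prod_{u_1^iu_2^j\in\Lambda}(N\ell^iw^j)^{-1}.$$

We make three choices of $\Lambda$.

- All nonconstant monomials of degree at most $k$ give $H(\Lambda)=H_k$.
- Removing $u_2^k$ from this set does not increase $H(\Lambda)$.
- Adding $u_1^{k+1}$ instead raises each $d_m$ by at most one. By Lemma 2.2 in degree $k+1$, we still have $d_m(\Lambda)=0$ for $2m>k+1$. So $H(\Lambda)\le H_k+(k+1)/2$.

These give the three terms of the minimum. □

**Proposition 2.4.** *For each $p\ge2$ there is $r_0\ge3$ such that, for $r\ge r_0$, $\epsilon>0$ and $\psi\in C^2(\Omega)$,*

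$$\mathbb E\Big|\int_\Omega\psi e^{iP}\Big|^p\lesssim\|\psi\|_{C^2}^p\,N^{-\tau(p)+\epsilon}.$$

By domination of densities, the same bound holds whenever the nonconstant coefficients of $P/N$ have a joint density that is bounded and has bounded support.

*Proof.* Normalize $\|\psi\|_{C^2}=1$. By Hölder's inequality, it suffices to treat the breakpoints $p=K_k$ and $p=K_k+2$, for any $r\ge k+1$.

*The case $k\ge3$.* Let $1/N\le\sigma\le1$. In Lemma 2.1 there are $O(\log^2N)$ possible pairs $(\ell,w)$. For each $\Phi$, integrate the bound of Lemma 2.3 over $z\in\mathcal Z$ and apply Markov's inequality, which costs a factor $\delta^{-4}$. Since $H_k+4\le K_k$ and $\delta\le1$,

$$\mathbb P(\sigma(P)>\sigma)\lesssim\sum_{\ell,w}w^{-2}N^{-M_k}(\ell w\delta)^{-K_k}\min\Big\{1,\ Nw^k,\ \big(N\ell^{k+1}\delta^{(k+1)/2}\big)^{-1}\Big\}.$$

We have $\min(1,y)\le y^\theta$ for $0\le\theta\le1$. Taking $\theta=2/k$ in the second term, or $\theta=2/(k+1)$ in the third, bounds the minimum by each of

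$$N^{2/k}w^2\qquad\text{and}\qquad N^{-2/(k+1)}\ell^{-2}\delta^{-2}.$$

By (2), each summand is then at most $N^{-\tau(p)}(\ell w\delta)^{-p}$, both for $p=K_k$ and for $p=K_k+2$. As $\ell w\delta=c\sigma^{1+2\epsilon}$,

$$\sigma^p\,\mathbb P(\sigma(P)>\sigma)\lesssim N^{-\tau(p)+2p\epsilon}\log^2N .$$

Sum over dyadic $\sigma$. The values $\sigma(P)\le2/N$ contribute $O(N^{-p})$, which is acceptable because $\tau(p)\le p$. The result follows from (4) after renaming $\epsilon$.

*The case $k=2$.* Here $p=2n$ with $n=2$ or $3$, and we compute directly. Put $t=1/N$. Majorize $1_{[-1,1]}$ by an integrable function whose Fourier transform is supported in $[-1,1]$, and expand the $2n$-th power. The moment is then bounded by a constant times the volume of

$$\mathcal W_n=\Big\{(y,y')\in\Omega^n\times\Omega^n:\ \Big|\sum_l y_l^\alpha-\sum_l(y'_l)^\alpha\Big|\le t\ \text{ for }1\le|\alpha|\le3\Big\}.$$

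The means $m,m'$ of the two tuples differ by $O(t)$, which contributes a factor $t^2$ to the volume. Their central moments of orders two and three also differ by $O(t)$. We use the elementary fact that, in a bounded square, the set $\{|v^2-v'^2-s|\lesssim t\}$ has area $O(t\log N)$, uniformly in $s$.

For $n=2$, write $y_{1,2}=m\pm U$ and $y'_{1,2}=m'\pm V$. Then $|U_j^2-V_j^2|\lesssim t$ for $j=1,2$, so $|\mathcal W_2|\lesssim t^4\log^2N$. This matches $\tau(4)=4$.

For $n=3$, write $y_l=m+\operatorname{Re}(e^{2\pi il/3}U)$ and $y'_l=m'+\operatorname{Re}(e^{2\pi il/3}V)$, with $U,V\in\mathbb C^2$. The central moments show that the four quantities

$$|U_1|^2-|V_1|^2,\quad \operatorname{Re}(U_1^3-V_1^3),\quad \operatorname{Re}(U_1\bar U_2-V_1\bar V_2),\quad |U_2|^2-|V_2|^2$$

are $O(t)$. By symmetry, assume that $|U_1|$ is the largest of the four moduli. The region $|U_1|\le2t^{1/2}$ has volume $O(t^4)$ in $(U,V)$.

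Otherwise, $|U_1|\in[\ell,2\ell]$ for a dyadic $\ell\ge t^{1/2}$. Let $\varphi,\varphi'$ be the arguments of $U_1,V_1$. The first condition confines $(|U_1|^2,|V_1|^2)$ to an area $O(\ell^2t)$. Together with the second, it gives $|\cos3\varphi-\cos3\varphi'|\lesssim t\ell^{-3}$. Writing this difference as a product of sines, we see that the angles are confined to an area $O(\min(1,t\ell^{-3})\log N)$.

Now write $U_2=e^{i\varphi}(u+iv)$ and $V_2=e^{i\varphi'}(u'+iv')$. We have $|u'|\le2\ell$, and the third condition determines $u$ within $O(t/\ell)$. The fourth confines $(v,v')$ to an area $O(t\log N)$. The volume in $(U,V)$ is therefore

$$\lesssim t^3\ell^2\min(1,t\ell^{-3})\log^2N\le t^{11/3}\log^2N.$$

Summing over $\ell$ gives $|\mathcal W_3|\lesssim t^{17/3}\log^3N$, which matches $\tau(6)=17/3$. □

### 2.4 Moments: Proof of the Lower Bound

We state the lower bound in a form that also covers the real pattern (1). Given $p\ge2$, choose $k,a,b$ as in (3). Let $J_xG\in\mathbb R^{M_k-2}$ collect the Taylor coefficients of $G$ at $x$ of orders $2$ to $k$.

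**Lemma 2.5.** *Let $A\ge1$, and let $G$ be a random smooth real function such that*

$$\mathbb P\big(J_xG\in E,\ \|G\|_{C^{k+1}}\le A\big)\ge|E|/A \tag{8}$$

*for all $x\in\Omega$ and all Borel sets $E\subset[-3^kM_k,3^kM_k]^{M_k-2}$. Let $h$ be real and supported in $\Omega$, with $\sup|h|\ge1$ and $\|h\|_{C^1}\le A$. Let $F$ be either $he^{iNG}$ or $he^{iNG}(1-e^{-2iNg})$, where $g$ is real, $|\nabla g|\ge1$ and $\|g\|_{C^2}\le A$. Then*

$$\mathbb E\int|\hat F(N\xi)|^p\,d\xi\ge cN^{-\tau(p)}\qquad\text{for }N\ge N_0,$$

*where $c>0$ and $N_0$ depend only on $p$ and $A$.*

*Proof.* Put $\ell=\eta N^{-b}$ and $w=\eta N^{-a}$, for a small constant $\eta$. There is a disc of radius $\gtrsim1$ on which $|h|\ge1/2$. Let $x$ run over a grid of spacing $7\ell$ in the concentric disc of half the radius, and let

$$t\in3w\mathbb Z\cap[-\ell,\ell],\qquad \theta\in3N^{b-a}\mathbb Z\cap[-1,1].$$

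There are $\gtrsim N^{2b}N^{2(a-b)}=N^{2a}$ triples $(x,t,\theta)$. Each defines a parallelogram

$$R=\{x+(s_1,\ t+\theta s_1+s_2):|s_1|\le\ell,\ |s_2|\le w\}.$$

Write the Taylor polynomial of degree $k$ of $G$ at $x$ as $\sum u_{ij}s_1^is_2^j$ in these coordinates. Call $R$ *flat* if $\|G\|_{C^{k+1}}\le A$, $u_{0k}\in[\frac12,1]$, and

$$|u_{ij}|\le N^{ib+ja-1}\qquad(2\le i+j\le k).$$

The map from $J_xG$ to these $u_{ij}$ is unipotent, so it preserves volume. Since $ib+ja\le1$, flatness keeps $J_xG$ inside the cube in (8). The expected number of flat parallelograms is therefore

$$\gtrsim N^{2a}\,N^{-(M_k-2)+(K_k-1)(a+b)}. \tag{9}$$

Flat parallelograms are disjoint. This is clear for different $x$. For the same $x$, the coefficients of degree $k$ do not depend on $t$, and replacing $\theta$ by $\theta'$ adds $k(\theta'-\theta)u_{0k}$ to $u_{1,k-1}$. When $\theta'\ne\theta$, this increment has modulus at least $3N^{b-a}$. Flatness requires $|u_{1,k-1}|\le N^{b-a}$, so only one $\theta$ can occur. For that $\theta$, different values of $t$ give disjoint sets.

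On a flat $R$, the phase $NG$ is the sum of an affine function, with gradient $\omega_R$ say, and a function $\Psi$ with $|\Psi|\le C\eta^2$ and $|\nabla\Psi|\le C/w$. The Taylor remainder obeys these bounds because $(k+1)b\ge1$.

Let $\chi_R$ be the affine image on $R$ of a fixed nonzero smooth bump $0\le\chi\le1$. Consider the frequencies $\omega$ for which $(\omega-\omega_R)\cdot y$ varies by at most $\eta$ over $y\in R$. They have area $\gtrsim(\ell w)^{-1}$. If $\eta$ is small, each of them satisfies

$$\big|\widehat{\chi_Rhe^{iNG}}(\omega)\big|\gtrsim\ell w .$$

If the term with $e^{-2iNg}$ is present, one integration by parts along $\nabla g/|\nabla g|^2$ bounds its contribution by $C\ell w/(Nw)=o(\ell w)$. In both cases,

$$\|\widehat{\chi_RF}\|_p^p\gtrsim(\ell w)^{p-1}. \tag{10}$$

Finally, $\sum_R\|\widehat{\chi_RF}\|_p^p\lesssim\|\hat F\|_p^p$, where the sum is over flat $R$. This holds for $p=2$ by disjointness. Its $p=\infty$ version holds because $\|\hat\chi_R\|_1$ does not depend on $R$, and interpolation gives the remaining cases. Combining it with (9) and (10),

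$$\mathbb E\int|\hat F(N\xi)|^pd\xi=N^{-2}\,\mathbb E\|\hat F\|_p^p\gtrsim N^{-M_k-(p-K_k)(a+b)+2a}=N^{-\tau(p)}.\qquad\square$$

*Proof of Theorem 1.1.* For the lower bound, normalize $\sup|h|=1$. We check (8). By nondegeneracy and compactness, the density of $J_xG$ is bounded below on the cube, uniformly in $x$. Gaussian regression writes $G$ as a linear function of $J_xG$ plus an independent field. The linear map is bounded into $C^{k+1}$, and the independent field has bounded expected $C^{k+1}$ norm, both uniformly in $x$. Markov's inequality gives (8) for large $A$, and Lemma 2.5 applies.

For the upper bound, let $0<\epsilon<1$. Choose $r\ge r_0$ with $\epsilon(r+1)\ge4$, and put $B=N^{\epsilon/M_r}$. The integral in the theorem is always $O(1)$, by Plancherel's identity and the trivial pointwise bound. The event $\|G\|_{C^{r+1}}>B$ has probability smaller than any power of $N$, so we discard it. By (5), the region $|\xi|\ge4B$ then contributes $O(N^{-2p})$.

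Let $|\xi|\le4B$. Split $h$ into $O(N^{2\epsilon})$ smooth pieces, each with $C^2$ norm $O(N^{2\epsilon})$ and support of diameter at most $N^{-\epsilon}$. On each piece, replace $G(x)-\xi\cdot x$ by a Taylor polynomial of degree $r$. This changes the phase by $O(N^{-2})$.

The nonconstant coefficients of that polynomial have a bounded joint density, and they are $O(B)$ on the retained event. Proposition 2.4, with $CNB$ in place of $N$, therefore applies at the cost of a factor $O(B^{M_r})=O(N^\epsilon)$. Adding the pieces and integrating in $\xi$ gives $O(N^{-\tau(p)+C_p\epsilon})$, where $C_p$ depends only on $p$. Since $\epsilon$ is arbitrary, the proof is complete. □

## 3 Polynomial Statistics

### 3.1 Below the Threshold

Let $f,f'$ be independent draws from a probability distribution on the class. The likelihood ratio of $\rho f+W$ with respect to $W$ is

$$L_f=\exp\big(\rho\langle Y,f\rangle-\rho^2\|f\|_2^2/2\big).$$

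In the Hermite expansion, the components of degree $j$ of $L_f$ and $L_{f'}$ have inner product $\rho^{2j}\langle f,f'\rangle^j/j!$. Since $\mathbb E_fT=\mathbb E_0(TL_f)$, the Cauchy–Schwarz inequality gives the standard bound [12]

$$\big|\mathbb E\,\mathbb E_fT\big|^2\le\sum_{j=1}^D\frac{\rho^{2j}}{j!}\,\mathbb E\langle f,f'\rangle^j \tag{11}$$

for every normalized $T$ of degree $D$. If the two patterns have the same amplitude $h$, then

$$|\langle f,f'\rangle|\le\frac12\sum_\pm\Big|\int h^2e^{iN(g\pm g')}\Big|. \tag{12}$$

*Proof of Theorem 1.2, blindness.* Fix $h\in\mathcal H$ and $r\ge r_0$. Take $g=\pm(2x_1+\eta P)$ with a fair random sign. Here $P$ has degree at most $r$, no constant term, and independent coefficients uniform on $[-1,1]$. For a small constant $\eta$, the pattern belongs to $\mathcal F_N$.

The odd moments in (11) vanish by symmetry. Condition on $g'$ and on the sign of $g$, and apply Proposition 2.4 to (12). This gives

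$$\mathbb E|\langle f,f'\rangle|^p\lesssim N^{-\tau(p)+\epsilon}. \tag{13}$$

By Jensen's inequality, the term of even order $j\le p$ in (11) is at most $C(\rho^2N^{-(\tau(p)-\epsilon)/p})^j$. It tends to zero if $\gamma<\tau(p)/p$ and $\epsilon$ is small. □

### 3.2 Above the Threshold

The detector averages the $p$-th power of the correlation between the data and a random pattern.

*Proof of Theorem 1.2, detection.* Take $k$ as in (3) and $r\ge\max(r_0,k)$. Let

$$\phi(x)=\cos\big(N(\xi\cdot x+P(x))+\vartheta\big).$$

Here $\vartheta$ is uniform on $[0,2\pi]$ and $\xi$ is uniform on $[-L,L]^2$. The polynomial $P$ has monomials of degrees $2$ to $r$, with coefficients uniform on $[-L_0,L_0]$. All these choices are independent.

Choose $L_0$ so large that $G=g-P$ satisfies (8), with one constant $A$, for every allowed $g$. This is possible for the following reason. When the coefficients of degree above $k$ lie in $[-1,1]$, the other coefficients determine $J_xG$ through a volume-preserving affine map. For large $L_0$, its image covers the required cube.

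Now

$$2if\,e^{-iNP}=he^{iNG}(1-e^{-2iNg}).$$

Choose $L$ so large that (5) applies to both terms whenever $\xi\notin[-L,L]^2$. Those $\xi$ contribute $O(N^{-2p})$ to the integral in Lemma 2.5. That lemma, followed by averaging in $\vartheta$, gives

$$\mathbb E_\phi\langle f,\phi\rangle^p\gtrsim N^{-\tau(p)}\qquad\text{uniformly for }f\in\mathcal F_N. \tag{14}$$

For an independent copy $\phi'$, the product formula for cosines and Proposition 2.4 give

$$0<u:=\mathbb E\langle\phi,\phi'\rangle^p\lesssim N^{-\tau(p)+\epsilon}. \tag{15}$$

With $\mathrm{He}_p$ the monic Hermite polynomial, define

$$T=\mathbb E_\phi\Big[\|\phi\|_2^p\ \mathrm{He}_p\big(\langle Y,\phi\rangle/\|\phi\|_2\big)\Big].$$

This statistic has degree $p$, and $\mathbb E_0T=0$, $\mathbb E_0T^2=p!\,u$. The identity $\mathrm{He}_p(s+t)=\sum_j\binom pj t^{p-j}\mathrm{He}_j(s)$ and Hermite orthogonality give

$$m_f:=\mathbb E_fT=\rho^p\,\mathbb E_\phi\langle f,\phi\rangle^p,$$

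$$\operatorname{Var}_fT=\sum_{j=1}^p\binom pj^2j!\ \mathbb E\Big[\langle\phi,\phi'\rangle^j\big(\rho^2\langle f,\phi\rangle\langle f,\phi'\rangle\big)^{p-j}\Big].$$

Since $p$ is even, Hölder's inequality bounds the $j$-th expectation by $u^{j/p}m_f^{2(p-j)/p}$. Hence

$$\frac{\operatorname{Var}_fT}{m_f^2}\lesssim\sum_{j=1}^p\Big(\frac u{m_f^2}\Big)^{j/p}.$$

By (14) and (15), $u/m_f^2\lesssim N^{\tau(p)+\epsilon}\rho^{-2p}$. This tends to zero uniformly in $f$ if $\gamma>\tau(p)/p$ and $\epsilon$ is small. Thus $T/\sqrt{p!\,u}$ detects $\mathcal F_N$. □

### 3.3 Variations

**Unrestricted tests.** Integration by parts gives $\|f\|_2^2=\frac12\|h\|_2^2+O(1/N)$, so $\|f\|_2\ge c_0>0$ for large $N$. Take a $c_0/2$-net of the class in $L^2$, with $e^H$ elements, and maximize $\langle Y,f'\rangle$ over the net. Under pure noise the maximum is $O(\sqrt{H+1})$ in probability. When a pattern is present, it is at least $c_0^2\rho/2-O(1)$ in probability. The test therefore succeeds if $\rho^2/(H+1)\to\infty$.

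The entropy estimate for $C^s$ balls [11] gives $H=O(N^{2/s})$ for $\mathcal F_N$, for every $s$. So any $\gamma>0$ suffices for an unrestricted test.

**Growing degree.** The constants in Proposition 2.4 are not explicit in the degree, so here we use a cruder estimate whose constants are.

*Proof of Theorem 1.3.* Cauchy's estimates give $\partial_1g\ge1$ on $\Omega$ and geometric decay of the Taylor coefficients of $g$. Truncating the series at degree $C\log N$ and rounding the coefficients to multiples of $N^{-2}$ gives $H=O(\log^3N)$. The test above proves the first assertion.

Let $Q$ be a real polynomial of degree at most $k$, with $k\ge2$, and let $\|Q\|$ be the largest modulus of a nonconstant coefficient. We claim that, with $C$ independent of $k$,

$$\Big|\int h^2e^{iQ}\Big|\le Ck\,\|Q\|^{-1/k}. \tag{16}$$

The coefficients of a polynomial of degree at most $k$ are bounded by $C^k$ times its supremum on $\Omega$. So one partial derivative $q=\partial_iQ$ has $\sup_\Omega|q|\ge C^{-k}\|Q\|$. The Remez inequality of [5] states that $\sup_\Omega|q|\le(8/|E|)^{k-1}\sup_E|q|$ for measurable $E\subset\Omega$. Therefore

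$$|\{x\in\Omega:|q|\le\lambda\}|\le C(\lambda/\|Q\|)^{1/(k-1)}.$$

On each line in direction $i$, the complement of this set consists of $O(k)$ intervals on which $q$ is monotone. Integration by parts bounds their total contribution by $Ck/\lambda$. The choice $\lambda=\|Q\|^{1/k}$ proves (16).

Take $g=2x_1+8^{-k}P$, where $P$ has degree at most $k$, no constant term, and independent coefficients uniform on $[-1,1]$. The pattern lies in $\mathcal F_N^{\rm an}$ because $M_k2^k\le8^k$. Conditionally on an independent copy $g'$,

$$\mathbb P\big(\|N(g\pm g')\|\le t\,8^{-k}N\big)\le t^{M_k}.$$

For $j\le D\le k^3/4$ we have $j/k\le M_k/2$, and so $\mathbb E\|N(g\pm g')\|^{-j/k}\le2(8N^{-1/k})^j$. By (12) and (16), the right side of (11) is at most

$$2\big(\exp(Ck\rho^2N^{-1/k})-1\big),$$

which tends to zero. For the last assertion, note that $k=o(\log N/\log\log N)$ makes $N^{1/k}$ larger than every power of $\log N$. □

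**Denoising.** A denoiser of degree $D$ is an $L^2(\Omega)$-valued function $\tilde f(Y)$ whose coordinates are statistics of degree $D$. For denoisers we prove only a lower bound.

**Proposition 3.1.** *Fix $D\ge1$, and let $p$ be the largest even integer not exceeding $D+1$. Let $\rho^2=N^\gamma$ with $\gamma<\tau(p)/(p-1)$. If denoisers of degree $D$ satisfy $\mathbb E_0\|\tilde f\|_2^2=O(1)$, then there are patterns $f\in\mathcal F_N$ with*

$$\mathbb E_f\|\tilde f-f\|_2^2\ge\|f\|_2^2-o(1).$$

*Proof.* Draw $f$ as in Section 3.1. The argument for (11), applied to the vector $L_ff$, gives

$$\big|\mathbb E\,\mathbb E_f\langle\tilde f,f\rangle\big|^2\le\mathbb E_0\|\tilde f\|_2^2\ \sum_{j=0}^D\frac{\rho^{2j}}{j!}\,\mathbb E\langle f,f'\rangle^{j+1}.$$

Only odd $j\le p-1$ contribute. By (13), each such term is $O(N^{j\gamma-(j+1)(\tau(p)-\epsilon)/p})$. This tends to zero for small $\epsilon$, because $(j+1)/(jp)\ge1/(p-1)$. Expanding $\|\tilde f-f\|_2^2$ and averaging over $f$ completes the proof. □

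### 3.4 Related work

The twinkling exponents, and the rule that selects them by weighing strength against rarity, are due to Berry [3]; see also [4]. Section 2.2 is his scaling argument applied to two particular families. Hannay [8] analyzed one-dimensional screens further, and Walker, Berry and Upstill [15] measured low-order exponents. We know of no earlier proof for planar screens, and of no earlier formula valid at all orders.

The closest rigorous work is on Tarry's problem [1]. Basu, Guo, Zhang and Zorin-Kranich [2] introduced the stationary set inequality, and used it to show that the convergence exponent for planar polynomials of degree $k$ is $K_k+2$. In our notation, this gives moment decay $N^{-M_k}$ for $p>K_k+2$. It gives neither of the values in (2). We obtain those from the four-disc argument, by removing or adding one monomial. The choice of rectangle in Lemma 2.1 is a form of Wolff's two-ends reduction [16].

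On the statistical side, inequality (11) and its interpretation come from the low-degree method surveyed in [12]. Schramm and Wein [14] developed that method for estimation. Proposition 3.1 is simpler than their bounds because it assumes control of the output on pure noise. Chirp detection has been approached through polynomial transforms of the data [13] and through chains of chirplets [6]. Those works construct detectors, and do not determine the best exponent at a given degree.

## 4 Numerical Values

The following values come from (2). The detection column applies to degrees $p$ and $p+1$. The denoising column applies to degrees $p-1$ and $p$.

| $p=2n$ | $\tau(p)$ | Twinkling exponent $\nu_n$ | Detection exponent | Denoising lower bound |
|---|---|---|---|---|
| 2 | 2 | 0 | 1 | 2 |
| 4 | 4 | 0 | 1 | 4/3 |
| 6 | 17/3 | 1/3 | 17/18 | 17/15 |
| 8 | 7 | 1 | 7/8 | 1 |
| 10 | 25/3 | 5/3 | 5/6 | 25/27 |
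| 12 | 19/2 | 5/2 | 19/24 | 19/22 |
| 20 | 27/2 | 13/2 | 27/40 | 27/38 |
| 22 | 72/5 | 38/5 | 36/55 | 24/35 |
| 24 | 76/5 | 44/5 | 19/30 | 76/115 |

The exponent is attained by nondegenerate critical points up to $p=4$, by folds from $4$ to $6$, and by umbilics from $6$ to $10$. Then come $x_2^3+x_1^4$ from $10$ to $12$, fourfold points from $12$ to $20$, $x_2^4+x_1^5$ from $20$ to $22$, and fivefold points from $22$ to $35$.

## 5 Discussion

The first affine piece of $\tau$ has $a=b=1/2$, which is the parabolic scaling of wave atoms. Each later piece describes a larger window, on which a statistic of higher degree can follow more Taylor coefficients of the phase.

Several questions remain open. We have not determined the logarithmic factors hidden in $N^\epsilon$, nor whether the denoising exponent in Proposition 3.1 is attained. The four-point count in Lemma 2.2 is particular to the plane, so the exact exponents in higher dimensions need a further idea. Finally, it would be valuable to derive the gap in Theorem 1.3 for all efficient algorithms from a standard complexity assumption.
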